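# Second-order consensus of hierarchical groups under arbitrarily strong feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical group consists of double integrators on an ordered directed acyclic graph with a spanning tree. Feedback from lower to higher ranks is modelled by reverse edges. We ask how the gain ratio needed for consensus grows when each agent may receive arbitrary reverse edges of total weight at most $W$. For every hierarchy the answer is governed by two integers, its *reach* $r$ and its *separation* $\ell$. For the absolute velocity protocol, the ratio is bounded if $r=1$ and has exact order $W^{(r-1)/(r+1)}$ otherwise. For the relative velocity protocol, it is bounded if $\ell=0$ and has exact order $W^{\ell}$ otherwise. In the bounded cases we give gains that do not depend on the group size. Neither protocol dominates the other: long paths tolerate unrestricted feedback only with the absolute protocol, and some weighted stars only with the relative one. We also determine all hierarchies whose Laplacian spectrum stays real under every feedback.

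## 1. Introduction

In a dominance hierarchy, information passes mainly from higher to lower ranks, so the interaction graph is a directed acyclic graph (DAG). Reports sent in the opposite direction are described by *reverse edges*. Their effect on first-order consensus was studied in [2,3]. For double integrators they can destroy consensus, because they create non-real Laplacian eigenvalues [4,5]. This was examined for chains with a few reverse edges in [6]. Robustness to the perturbation of one edge weight was treated in [7], and loss of stability in growing networks in [8].

Wang, Liu, Xiao, Xi and Zheng [1] considered general DAGs with many reverse edges. Let $\alpha,\beta$ be the position and velocity gains, let $d$ be the largest degree of the DAG, and let $W$ bound the total reverse weight at each agent. Their argument shows that the absolute velocity protocol succeeds when $\beta^2/\alpha>2(d+W)$. They also show that no fixed gains suffice for the relative velocity protocol on growing paths with one long reverse edge. Finally, they exhibit one hierarchy, the star with equal weights, on which both protocols succeed however many and however heavy the reverse edges are.

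The general bound is linear in $W$, while on the star $W$ plays no role. This suggests the question studied here: *which hierarchies tolerate feedback of unlimited strength, and how fast must the gains grow on the others?*

Recent spectral results do not settle it. Yu et al. [9] give sufficient conditions for a real Laplacian spectrum, but their main condition requires every strongly connected subgraph with three or more vertices to be undirected. Kolchinsky, Ohga and Ito [10] localize the eigenvalues using cycle data and the largest degree. That degree includes the feedback, and their ellipse reduces to the Geršgorin disc once a cycle contains a one-way edge.

Our contributions are the following.

- For the absolute velocity protocol, we find the exact growth exponent in $W$ for every hierarchy. It is always less than one. Fixed gains tolerate all feedback exactly when the reach is $1$, and then $\beta^2/\alpha>6d$ suffices.
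- For the relative velocity protocol, we also find the exact exponent, which is an integer. Fixed gains tolerate all feedback exactly when the separation is $0$. Then $\beta^2/\alpha>10/a_{\min}$ suffices, where $a_{\min}$ is the smallest edge weight of the DAG.
- We classify the hierarchies on which all positive gains tolerate all feedback. The star of [1] is one member of this class.

Section 2 contains definitions and three lemmas. Section 3 states the problem, Section 4 proves the main results, and Section 5 concludes.

**Notations.** We write $\mathcal V=\{1,\dots,n\}$, $\mathbf 1$ for the all-one column vector, $e_j$ for the $j$th coordinate row vector, and $\mathrm i$ for the imaginary unit.

## 2. Preliminaries

In a digraph with weights $w_{ij}\ge0$, an edge $(i,j)$ means that $w_{ij}>0$, that is, agent $i$ listens to agent $j$. The Laplacian $M$ is given by $(Mz)_i=\sum_jw_{ij}(z_i-z_j)$. If all its diagonal entries are at most $\Delta$, Geršgorin's theorem [11] gives

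$$|\lambda-\Delta|\le\Delta \tag{1}$$

for every eigenvalue $\lambda$. In particular, nonzero eigenvalues have positive real part.

An *ordered DAG* on $\mathcal V$ has weights $a_{ij}\ge0$ that vanish unless $i>j$. Its Laplacian is $L$ and its degrees are $d_i=\sum_ja_{ij}$. If $a_{ij}>0$, then $j$ is a *superior* of $i$, and $i$ is a *subordinate* of $j$. A *hierarchy* $\mathcal G$ is an ordered DAG with $n\ge3$ that has a spanning tree, which means that $d_i>0$ for all $i\ge2$. We put $d=\max_id_i$ and let $a_{\min}$ be the smallest positive weight.

A *feedback* is a set of reverse edges, with weights $b_{ij}\ge0$ that vanish unless $i<j$. Its Laplacian is $P$ and its *strength* is $\max_i\sum_jb_{ij}$. The mixed graph has Laplacian $\bar L=L+P$.

**Definition 1.** The *reach* $r(\mathcal G)$ is the least integer $r\ge1$ for which there are numbers $c_j$ with $a_{ij}=c_j$ whenever $i>j+r$.

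Thus each agent is heard with one common weight, possibly zero, by all agents more than $r$ ranks below it.

**Definition 2.** Let $N_h(i)$ be the set of agents reached from $i$ in at most $h$ steps, each step going from an agent to one of its superiors. The *separation* $\ell(\mathcal G)$ is the largest $h\ge0$ for which some three agents have pairwise disjoint sets $N_h$.

**Remark 1.** Since $N_h(1)=\{1\}$, one of the three agents can always be taken to be agent $1$. Indeed, agent $1$ can replace the one whose set contains $1$, or any of them if there is no such one. Hence $\ell=0$ exactly when any two agents in $\{2,\dots,n\}$ that do not listen to agent $1$ are adjacent or have a common superior.

The first lemma produces large non-real eigenvalues. It is an instance of the classical splitting of a Jordan block [12].

**Lemma 1.** *In an ordered DAG, let $m<k<n$, $q=k-m+1$ and $\delta=a_{k+1,m}-a_{km}\neq0$. Add the reverse edges $(i,i+1)$, $m\le i\le k$, each with weight $W$. For every root $\zeta$ of $\zeta^q=-\delta$, the matrix $\bar L$ has an eigenvalue*

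$$W-(\zeta+o(1))\,W^{1-1/q}\qquad(W\to\infty).$$

**Proof.** Write $P=WU$ and $f(\mu,t)=\det(U+tL-\mu I)$. Then $f(\mu,0)=(-\mu)^{n-q}(1-\mu)^q$.

Row $i$ of $U-I$ is $-e_{i+1}$ for $m\le i\le k$, and is $-e_i$ otherwise. In $U+tL-I$, subtract row $k$ from row $k+1$. The new row is $t$ times a vector whose $m$th entry is $-\delta$. At $t=0$ the other rows are the vectors $-e_j$ with $j\ne m$. The only contributing permutation is the cycle $(m,\dots,k+1)$, which has sign $(-1)^q$. Hence $\partial_tf(1,0)=(-1)^{n+q}\delta$, and

$$t^{-q}f(1-t\zeta,t^q)\longrightarrow(-1)^{n-q}(\zeta^q+\delta)\qquad(t\to0),$$

locally uniformly in $\zeta$. Apply Hurwitz's theorem on zeros with $t=W^{-1/q}$. ∎

**Lemma 2.** *Consider a digraph on $\{1,2,3\}$ with weights $g_{ij}\ge 0$ and $g_{12}=g_{13}=0$. Suppose that $g_{31}>g_{21}$, or that $g_{31}<g_{21}$ and $g_{32}>0$. Then suitable increases of $g_{12},g_{13},g_{23}$ give the Laplacian a non-real eigenvalue.*

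**Proof.** For arbitrary weights, the Laplacian acts on $(z_2-z_1,z_3-z_1)$ by the matrix

$$\begin{pmatrix}g_{21}+g_{23}+g_{12}&X\\Y&g_{31}+g_{32}+g_{13}\end{pmatrix},\qquad X=g_{13}-g_{23},\quad Y=g_{12}-g_{32}.$$

With $\delta=g_{31}-g_{21}$, its discriminant is $(Y-X-\delta)^2+4XY$. The permitted increases realize every real $X$ and every $Y\ge-g_{32}$. By hypothesis, we can choose $Y$ strictly between $0$ and $\delta$. Taking $X=Y-\delta$ gives the discriminant $4Y(Y-\delta)<0$. ∎

The classical bounds of Dobrushin and Hajnal [13,14] assume that *every two* vertices share a neighbor, and they control all nontrivial eigenvalues. The next lemma assumes this only for *two out of every three* vertices, and it will control the non-real eigenvalues. Viewing an eigenvector as a planar point set goes back to Dmitriev and Dynkin [15].

**Lemma 3.** *Let $M$ be a Laplacian with weights $w_{ij}\ge0$, and let $w_0>0$. Put $C(i)=\{i\}\cup\{m:w_{im}\ge w_0\}$, and call $i,j$ linked if $C(i)\cap C(j)\ne\emptyset$. Suppose that among any three distinct vertices two are linked. If $Mz=\lambda z$ and the points $z_1,\dots,z_n\in\mathbb C$ are not collinear, then $\operatorname{Re}\lambda\ge w_0/10$.*

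**Proof.** Set $w_{ii}=w_0$, which does not change $M$. Write $\sigma=\operatorname{Re}\lambda$ and $[u,v]=\operatorname{Im}(\bar uv)$, and define

$$\Gamma(i,j,k)=[z_i-z_k,z_j-z_k],\qquad D(i,j,k,l)=[z_i-z_j,z_k-z_l].$$

We have $[\lambda u,v]+[u,\lambda v]=2\sigma[u,v]$ and $\lambda z_i=\sum_mw_{im}(z_i-z_m)$. Therefore both $\Phi=\Gamma$ and $\Phi=D$ satisfy

$$2\sigma\,\Phi(i_1,i_2,\dots)=\sum_p\sum_mw_{i_pm}\big(\Phi-\Phi|_{i_p\to m}\big), \tag{2}$$

where $\Phi|_{i_p\to m}$ has its $p$th argument replaced by $m$. At a maximizer of $\Phi$, every term on the right is nonnegative.

Let $T=\max\Gamma=\max|\Gamma|$ and $Q=\max D=\max|D|$. Both are positive. Put $t=T/Q$.

*Case 1: $t\ge5/9$.* Choose $i,j,k$ with $\Gamma(i,j,k)=T$. They are distinct, so by cyclic symmetry we may assume that some $m$ lies in $C(i)\cap C(j)$. Since

$$\Gamma(m,j,k)+\Gamma(i,m,k)=D(i,j,m,k)\le Q,$$

identity (2) gives $2\sigma\ge w_0(2-1/t)\ge w_0/5$.

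*Case 2: $t<5/9$.* Choose $i,j,k,l$ with $D(i,j,k,l)=Q$. Take real affine coordinates $z_m=(X_m,Y_m)$ in which

$$z_i=(1,\eta),\quad z_j=(0,\eta),\quad z_k=(\xi,1),\quad z_l=(\xi,0).$$

Brackets of differences equal $Q$ times the corresponding determinants. By maximality of $Q$, no two points differ by more than $1$ in either coordinate, so all points lie in $[0,1]^2$. The four triangles formed from $z_i,z_j,z_k,z_l$ give $\xi,\eta\in[1-t,t]$. In particular, $i,j,k$ are distinct. Identity (2) becomes

$$2\sigma=\sum_m\big[w_{im}(1-X_m)+w_{jm}X_m+w_{km}(1-Y_m)+w_{lm}Y_m\big].$$

If $i,j$ are linked, then $2\sigma\ge w_0$. Otherwise $k$ is linked to $i$ or to $j$. By the symmetry $X\mapsto1-X$, we may assume that some $m$ lies in $C(i)\cap C(k)$. Then $2\sigma\ge w_0\rho$, where $\rho=(1-X_m)+(1-Y_m)$. The triangle $z_l,z_m,z_j$ yields

$$t\ge\xi Y_m+\eta X_m-\xi\eta\ge1-(1-\xi)(1-\eta)-t\rho\ge1-t^2-t\rho.$$

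Hence $\rho\ge1/t-t-1>11/45>1/5$. ∎

## 3. Problem statement

The agents obey $\dot x=v$, $\dot v=u$, with $x,v,u\in\mathbb R^n$. They reach second-order consensus if $x_i-x_j\to0$ and $v_i-v_j\to0$ for all $i,j$ and all initial states. For gains $\alpha,\beta>0$, the absolute and the relative velocity protocols are, respectively,

$$u=-\alpha\bar Lx-\beta v\qquad\text{and}\qquad u=-\alpha\bar Lx-\beta\bar Lv.$$

The mixed graph has a spanning tree. By [4,5], in the form stated in [1], these protocols reach consensus if and only if $\beta^2/\alpha$ exceeds, respectively,

$$\kappa_{\rm abs}(\bar L)=\max_{\lambda\ne0}\frac{(\operatorname{Im}\lambda)^2}{\operatorname{Re}\lambda}\qquad\text{and}\qquad\kappa_{\rm rel}(\bar L)=\max_{\lambda\ne0}\frac{(\operatorname{Im}\lambda)^2}{|\lambda|^2\operatorname{Re}\lambda}, \tag{3}$$

where $\lambda$ ranges over the eigenvalues of $\bar L$.

**Definition 3.** The *critical ratios* $K_{\rm abs}(\mathcal G,W)$ and $K_{\rm rel}(\mathcal G,W)$ are the suprema of the quantities in (3) over all feedbacks of strength at most $W$. A hierarchy *tolerates unrestricted feedback* under a protocol if one pair of gains gives consensus for every feedback.

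Gains with $\beta^2/\alpha$ above the critical ratio succeed for every feedback of strength at most $W$. Gains below it fail for some such feedback. So a hierarchy tolerates unrestricted feedback exactly when its critical ratio is bounded in $W$. Our problem is to determine the growth of both ratios.

## 4. Main results

We treat the absolute protocol first, then the relative protocol, and finally the hierarchies on which the gains are irrelevant.

**Theorem 1.** *Let $\mathcal G$ be a hierarchy with reach $r$. For every $W\ge0$,*

$$K_{\rm abs}(\mathcal G,W)\le\big[2(r+2)d\big]^{\frac2{r+1}}\big[8(d+W)\big]^{\frac{r-1}{r+1}}. \tag{4}$$

*In particular, $K_{\rm abs}\le6d$ if $r=1$. If $r\ge2$, there is $c=c(\mathcal G)>0$ such that $K_{\rm abs}(\mathcal G,W)\ge cW^{(r-1)/(r+1)}$ for all large $W$.*

**Proof.** Suppose that $r\ge2$. By minimality of $r$, there are $m$ and $k=m+r<n$ with $a_{k+1,m}\ne a_{km}$. Apply Lemma 1 with $q=r+1\ge3$ and a non-real root $\zeta$. The resulting eigenvalue satisfies $(\operatorname{Im}\lambda)^2/\operatorname{Re}\lambda\sim(\operatorname{Im}\zeta)^2W^{1-2/q}$. This proves the lower bound.

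For (4) we use a weighted Geršgorin argument, in a norm designed to handle long edges of the DAG.

*Step 1: the norm.* Fix $\varepsilon\in(0,1)$. For a complex row vector $\pi$, put $|\pi|_\varepsilon=\sum_k\varepsilon^k|\pi_k|$ and $\tau_j=\sum_{k\ge j}\pi_k$, with $\pi_k=0$ for $k>n$. Identify a map $F:\mathcal V\to\mathcal V$ with the matrix whose $k$th row is $e_{F(k)}$. Let $\Pi_j$ be the map $k\mapsto\min(k,j)$, and define

$$\|\pi\|=\max_{j\ge1}|\pi\Pi_j|_\varepsilon=\max_{j\ge1}\Big(\sum_{k<j}\varepsilon^k|\pi_k|+\varepsilon^j|\tau_j|\Big).$$

For $s\ge2$, let $X=\varepsilon^s|\tau_s|$. Then $\varepsilon^{s-1}|\pi_{s-1}|\le\|\pi\|-X$ and $\varepsilon^{s-1}|\tau_{s-1}|\le\|\pi\|$. Since $\tau_s=\tau_{s-1}-\pi_{s-1}$, we get $X\le\varepsilon(2\|\pi\|-X)$. Thus

$$\varepsilon^s|\tau_s|\le\frac{2\varepsilon}{1+\varepsilon}\|\pi\|\le\frac{1+\varepsilon}2\|\pi\|. \tag{5}$$

*Step 2: an estimate for maps.* Suppose that a map $H$ and an integer $s\ge2$ satisfy

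$$H(k)\ge k-r\quad(k\le s),\qquad H(k)=s-r\quad(k>s). \tag{6}$$

If $s>n$ or $H(s)=s-r$, the triangle inequality gives $\varepsilon^r|\pi H|_\varepsilon\le|\pi\Pi_s|_\varepsilon\le\|\pi\|$. Otherwise $H(s)\ge s-r+1$, and

$$\begin{aligned}\varepsilon^r|\pi H|_\varepsilon&\le\sum_{k<s}\varepsilon^k|\pi_k|+\varepsilon^{s+1}|\pi_s|+\varepsilon^s|\tau_{s+1}|\\&=|\pi\Pi_{s+1}|_\varepsilon+(1-\varepsilon)\varepsilon^s\big(|\tau_{s+1}|-|\pi_s|\big)\\&\le\|\pi\|+(1-\varepsilon)\varepsilon^s|\tau_s|.\end{aligned}$$

By (5), in both cases

$$|\pi H|_\varepsilon\le C_\varepsilon\|\pi\|,\qquad C_\varepsilon=\varepsilon^{-r}\Big(1+\frac{1-\varepsilon^2}2\Big). \tag{7}$$

*Step 3: the hierarchy.* We use the standard random mapping representation [16] of the stochastic matrix $S=I-L/d$. For $t\in(0,d]$, let $F_t(k)$ be the least $j<k$ with $a_{k1}+\dots+a_{kj}\ge t$, and let $F_t(k)=k$ if $t>d_k$. Then $S=d^{-1}\int_0^dF_t\,dt$.

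Fix $t$. Let $l$ be the least $j\le n-r-1$ with $c_1+\dots+c_j\ge t$, and put $l=n$ if there is none. We have $a_{kj}=c_j$ for $j<k-r$. Hence $F_t(k)\ge k-r$ for $k\le l+r$, and $F_t(k)=l$ for $k>l+r$.

The matrix $F_t\Pi_j$ represents the map $k\mapsto\min(F_t(k),j)$, which therefore satisfies (6) with $s=\min(j,l)+r$. Averaging (7) over $t$ and maximizing over $j$ gives

$$\|\pi S\|\le C_\varepsilon\|\pi\|. \tag{8}$$

*Step 4: the feedback.* Let $\pi\bar L=\lambda\pi$ with $\pi\neq0$ and $\lambda=\sigma+\mathrm i\omega$, where $\sigma,\omega>0$. Choose $\theta\in(0,\pi/2)$ with $\tan\theta=\omega/(2\sigma)$, and take $\varepsilon=\sin\theta$. Let $j$ attain the maximum defining $\|\pi\|$, and put $\eta=\pi\Pi_j$ and $P'=P\Pi_j$.

The matrix $P'$ is an upper triangular Laplacian whose rows $k\ge j$ vanish, so $P'=\Pi_jP'$. Multiplying the eigenvalue equation on the right by $\Pi_j$ gives

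$$\eta\big(P'+(d-\lambda)I\big)=d\,\pi S\Pi_j.$$

Let $p_k$ be the diagonal entries of $P'$. Since $P'$ is upper triangular, the $|\cdot|_\varepsilon$ norm of the left side is at least

$$\sum_k\varepsilon^k|\eta_k|\big(|p_k+d-\lambda|-\varepsilon p_k\big).$$

Moreover, $|p_k+d-\lambda|\ge(p_k+d-\sigma)\sin\theta+\omega\cos\theta$. The terms containing $p_k$ cancel, so the feedback drops out. Using (8) and $|\eta|_\varepsilon=\|\pi\|$, we obtain

$$\omega\cos\theta-\sigma\sin\theta\le d(C_\varepsilon-\varepsilon)\le\frac{(r+2)d}2\,\frac{\cos^2\theta}{\sin^r\theta}.$$

The last step uses Bernoulli's inequality $1-\varepsilon^{r+1}\le\frac{r+1}2(1-\varepsilon^2)$.

By the choice of $\theta$, the left side is $\frac12\omega\cos\theta$. With $\kappa=\omega^2/\sigma$ we have $\sin^{-2}\theta=1+4\sigma/\kappa$, and the inequality becomes

$$\kappa^{(r+1)/2}\le2(r+2)d\,(\kappa+4\sigma)^{(r-1)/2}.$$

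Finally, (1) gives $\kappa+\sigma\le2(d+W)$, so $\kappa+4\sigma\le8(d+W)$. This proves (4). ∎

Under the absolute protocol, strong feedback does harm through large eigenvalues. Under the relative protocol it does harm through small ones.

**Theorem 2.** *Let $\mathcal G$ be a hierarchy with separation $\ell$. For every $W\ge0$,*

$$K_{\rm rel}(\mathcal G,W)\le\frac{10(\ell+1)^3}{a_{\min}}\Big(\frac{d+W}{a_{\min}}\Big)^{\ell}. \tag{9}$$

*In particular, $K_{\rm rel}\le10/a_{\min}$ if $\ell=0$. If $\ell\ge1$, there is $c=c(\mathcal G)>0$ such that $K_{\rm rel}(\mathcal G,W)\ge cW^\ell$ for all large $W$.*

**Proof.** *Upper bound.* Let $\bar Lz=\lambda z$ with $z\ne0$ and $\lambda$ non-real. The points $z_i$ are not collinear. Otherwise all differences $z_i-z_j$ would lie on one real line through $0$. The eigenvalue equation would put all numbers $\lambda(z_i-z_j)$ on the same line. Since $z$ is not constant, $\lambda$ would be real.

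Put $h=\ell+1$ and $\Delta=d+W$. The matrix $\bar S=I-\bar L/\Delta$ is stochastic, so $M=\sum_{k=1}^h(I-\bar S^k)$ is a Laplacian. Its weight $w_{ij}$ is at least $w_0=(a_{\min}/\Delta)^h$ for every $j\in N_h(i)\setminus\{i\}$. No three sets $N_h(i)$ are pairwise disjoint, so Lemma 3 applies to $M$ and $z$. With $\mu=1-\lambda/\Delta$, it gives

$$\frac{w_0}{10}\le\sum_{k=1}^h\operatorname{Re}(1-\mu^k)\le h^3\,\frac{\operatorname{Re}\lambda}{\Delta}.$$

Here we used $\operatorname{Re}(1-\mu^k)\le k^2\operatorname{Re}(1-\mu)$ for $|\mu|\le1$. On the unit circle this follows from $|\sin k\varphi|\le k|\sin\varphi|$, and inside it follows from the maximum principle. The contribution of $\lambda$ to $\kappa_{\rm rel}$ is at most $1/\operatorname{Re}\lambda$, so (9) follows.

*Lower bound.* We create three almost isolated subgroups and aggregate them, in the spirit of [17]. This yields an eigenvalue approaching $0$ at a nonzero angle, which is the mechanism of instability identified in [8].

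*Step 1: the feedback.* By Remark 1, there are agents $1=o_1<o_2<o_3$ whose sets $B_s=N_\ell(o_s)$ are pairwise disjoint. For $i\in B_s$, let $k(i)$ be the least number of steps from $o_s$ to $i$. Let $O$ be the set of remaining agents.

Put $\theta_3=1$, and let $\theta_2\in(0,1]$ be chosen later. For $s=2,3$ and $i\in B_s\setminus\{o_s\}$, add the reverse edge $(i,o_s)$ with weight $1/(\theta_s\varepsilon)$. Also add reverse edges among $o_1,o_2,o_3$, with $3\times3$ Laplacian $\varepsilon^\ell E$, where $E$ is chosen later. For small $\varepsilon>0$, this feedback has strength $W=1/(\theta_2\varepsilon)$.

*Step 2: the limiting equations.* In $\bar Lz=\varepsilon^\ell\mu z$, make the invertible substitution

$$z_{o_s}=\xi_s,\qquad z_i=\xi_s+\varepsilon^{\ell+1-k(i)}y_i\quad(i\in B_s\setminus\{o_s\}),$$

keeping the unknowns $z_i$ for $i\in O$. For $i\notin O$, multiply the $i$th equation by $\varepsilon^{k(i)-\ell}$.

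If $i\in B_s$ and $k(i)<\ell$, every superior $j$ of $i$ lies in $B_s\setminus\{o_s\}$ and has $k(j)\le k(i)+1$. Hence all coefficients of the new system are polynomials in $\varepsilon$ and $\mu$. Write $z_j^0=\xi_s$ for $j\in B_s$, and $z^0_j=z_j$ for $j\in O$. At $\varepsilon=0$ the system is

$$\begin{aligned}d_iz_i&=\sum_ja_{ij}z_j^0&&(i\in O),\\y_i&=\theta_s\sum_ja_{ij}(z_j^0-\xi_s)&&(i\in B_s,\ k(i)=\ell),\\y_i&=\theta_s\sum_{j\in B_s:\ k(j)=k(i)+1}a_{ij}y_j&&(i\in B_s,\ 0<k(i)<\ell),\\\mu\xi_s&=(E\xi)_s-\sum_ja_{o_sj}y_j&&(s=1,2,3).\end{aligned}$$

Given $\xi$, the first three lines form a triangular system with nonzero diagonal that does not involve $\mu$. It is solved by increasing $i$ on $O$, and then by decreasing $k(i)$.

To express the solution, consider the walk that moves from $i$ to a superior $j$ with probability $a_{ij}/d_i$. Let $\phi_t(j)$ be the probability that the walk started at $j$ first meets $B_1\cup B_2\cup B_3$ in $B_t$, counting its starting point. Then $z_j^0=\sum_t\phi_t(j)\xi_t$.

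The last line now reads $(G+E)\xi=\mu\xi$. Here $G$ is the Laplacian on $\{1,2,3\}$ with weights $g_{12}=g_{13}=0$ and

$$g_{st}=\theta_s^\ell\sum_{i\in B_s:\ k(i)=\ell}\gamma_i\sum_ja_{ij}\phi_t(j)\qquad(s=2,3,\ t\ne s).$$

The number $\gamma_i>0$ is the sum, over all $\ell$-step paths from $o_s$ to $i$, of the products of their edge weights. Consequently, the determinant of the full system at $\varepsilon=0$ is a nonzero constant times $\det(G+E-\mu I)$.

*Step 3: the choice of $\theta_2$ and $E$.* For $s=2,3$, the least element $i$ of $B_s$ is not agent $1$. So it has superiors, all outside $B_s$, and hence $k(i)=\ell$. The walk decreases the index, so from these superiors it never meets $B_s$. This gives $g_{31}+g_{32}>0$. The same argument for the least element of $B_2\cup B_3$ gives $g_{21}+g_{31}>0$.

If $g_{31}>0$, choose $\theta_2$ so small that $g_{21}<g_{31}$. If $g_{31}=0$, then $g_{21}>0$ and $g_{32}>0$, and we take $\theta_2=1$. In either case Lemma 2 supplies $E$ such that $G+E$ has a non-real eigenvalue $\mu_0$. By (1), $\operatorname{Re}\mu_0>0$.

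By Hurwitz's theorem, $\bar L$ has an eigenvalue $\varepsilon^\ell(\mu_0+o(1))$ as $\varepsilon\to0$. Therefore

$$\kappa_{\rm rel}(\bar L)\ge\Big(\frac{(\operatorname{Im}\mu_0)^2}{|\mu_0|^2\operatorname{Re}\mu_0}+o(1)\Big)(\theta_2W)^\ell.\qquad∎$$

The two theorems characterize scalable consensus when no assumption is made on the reverse edges.

**Corollary 1.** *Consider a family of hierarchies of arbitrary sizes, with degrees at most $\bar d$ and edge weights at least $\underline a>0$. One pair of gains gives consensus on every member under every feedback*

1. *for the absolute velocity protocol, if and only if every member has reach $1$, in which case $\beta^2/\alpha>6\bar d$ suffices;*
2. *for the relative velocity protocol, if and only if every member has separation $0$, in which case $\beta^2/\alpha>10/\underline a$ suffices.*

**Remark 2.** The following examples show that neither protocol dominates the other. Edge weights are arbitrary positive numbers subject to the stated condition.

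| Hierarchy | $r$ | $\ell$ | $K_{\rm abs}$ | $K_{\rm rel}$ |
|---|---|---|---|---|
| Path, $n\ge5$ | $1$ | $\lfloor(n-3)/2\rfloor$ | $\le6d$ | $\Theta(W^{\lfloor(n-3)/2\rfloor})$ |
| Star, $n\ge4$, $a_{n-1,1}\ne a_{n1}$ | $n-2$ | $0$ | $\Theta(W^{(n-3)/(n-1)})$ | $\le10/a_{\min}$ |

When $\ell\ge1$, the absolute protocol has the smaller exponent, which agrees with the ranking found in [1] for bounded feedback. When $\ell=0$ and $r\ge2$, the ranking is reversed. For $n\ge4$, an arbitrarily small change of the weight $a_{n1}$ in the equal-weight star produces this reversal.

We finally determine how far the star theorem of [1] extends.

**Theorem 3.** *For a hierarchy $\mathcal G$ and either protocol, the following are equivalent.*

1. *All positive gains give consensus under every feedback.*
2. *The spectrum of $\bar L$ is real for every feedback.*
3. *For each $j\le n-2$, the weights $a_{j+2,j},\dots,a_{nj}$ have a common value $c_j$, and either* (a) *$a_{j+1,j}=c_j$, or* (b) *$a_{j+1,j}>c_j$ and agent $j+1$ has no subordinate.*

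**Proof.** Statements 1 and 2 are equivalent by (3). We prove the equivalence of 2 and 3 for all ordered DAGs, with or without a spanning tree, by induction on $n$. Both hold when $n\le2$. Let $n\ge3$, and denote the $j$th condition in statement 3 by $(C_j)$.

First we show that statement 2 implies $(C_1)$. Lemma 1 with $q\ge3$ forces $a_{m+2,m}=\dots=a_{nm}$ for every $m\le n-2$. With $q=2$, it forces $a_{m+1,m}\ge a_{m+2,m}$.

Suppose that $a_{21}>a_{31}$. For feedback confined to $\{1,2,3\}$, the matrix $\bar L$ is block triangular, and its first block is the mixed Laplacian of these three agents. Lemma 2 then forces $a_{32}=0$. The preceding relations with $m=2$ give $a_{i2}=0$ for all $i$. Thus $(C_1)$ holds.

Now assume $(C_1)$, and subtract $c_1$ from every $a_{i1}$ with $i\ge2$. This subtracts $c_1(I-\mathbf 1e_1)$ from $\bar L$. That matrix annihilates $\mathbf 1$ and acts as $c_1I$ on $\mathbb C^n/\mathbb C\mathbf 1$. So the subtraction does not affect whether the spectrum is real.

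Put $\mathcal V'=\{2,\dots,n\}$ in case (a) and $\mathcal V'=\{3,\dots,n\}$ in case (b). After the subtraction, no agent of $\mathcal V'$ listens to an agent outside $\mathcal V'$, whatever the feedback. The new Laplacian is therefore block triangular. One block is the mixed Laplacian of the restriction to $\mathcal V'$. The other is $1\times1$, or $2\times2$ with nonpositive off-diagonal entries, and so has real eigenvalues.

Hence, given $(C_1)$, statement 2 holds if and only if it holds for the restriction to $\mathcal V'$. The same is true of statement 3, since in case (b) the second column of weights vanishes and $(C_2)$ is automatic. The induction hypothesis completes the proof. ∎

**Remark 3.** Theorem 3 covers every hierarchy with $a_{ij}=c_j$ for all $i>j$, where $c_1>0$ and the other $c_j\ge0$ are arbitrary. The equal-weight star is the case $c_2=\dots=c_{n-1}=0$. The complete DAG with unit weights is another case, and its longest path has length $n-1$. Thus the behavior of the star, which [1] tentatively relates to its small height, also occurs at the largest possible height.

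## 5. Conclusion

For every hierarchy, we determined whether the gain ratio needed for consensus stays bounded as the feedback grows, and found its exact order when it does not. The exponent is $(r-1)/(r+1)$ for the absolute velocity protocol and $\ell$ for the relative velocity protocol. We also classified the hierarchies on which every choice of positive gains works under every feedback.

These results concern asymptotic consensus with constant nonnegative weights. The constants in the lower bounds depend on the hierarchy, and the constants $6$ and $10$ are not claimed to be optimal. Their best values, and the case of time-varying reverse edges, are left open.
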